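# Projection in the Barycentric Coding Model: Tight Approximation Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

The *analysis problem* of the barycentric coding model asks for the Wasserstein-2 barycenter of given reference measures that is nearest to a query measure. Werenski, Jiang, Tasissa, Aeron and Murphy showed that a quadratic program solves this problem when the query is a barycenter or the measures are compatible. We determine what is achievable without these hypotheses, for centered Gaussians with condition number $\kappa$. First, the worst-case approximation ratio of the quadratic program is $\Theta(\kappa^{3/4})$. Second, a different convex program achieves ratio $\kappa^{1/4}$ in polynomial time. Third, this ratio is optimal: improving it by any power of $\log\kappa$ is NP-hard, and improving it by any unbounded factor is W[1]-hard. For non-Gaussian measures, approximation within any polynomial factor is NP-hard already in the plane.

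## 1. Introduction

Wasserstein barycenters give a way to describe a probability measure by finitely many coordinates, with uses in imaging, text classification and covariance estimation (Bonneel et al., 2016; Werenski et al., 2022). Observed data rarely equal a barycenter, so in practice the coordinates must come from a projection. This paper asks how well that projection can be computed.

Let $\mu_0,\dots,\mu_p$ be absolutely continuous probability measures on $\mathbb R^d$ with finite second moments, and let $\Delta^p\subset\mathbb R^p$ be the probability simplex. For $\lambda\in\Delta^p$, the barycenter $\nu_\lambda$ is the minimizer of
$$G_\lambda(\nu)=\frac12\sum_{i=1}^p\lambda_iW_2^2(\nu,\mu_i).$$
Computing $\nu_\lambda$ is the *synthesis problem*. The *analysis problem* is
$$\mathrm{OPT}=\inf_{\lambda\in\Delta^p}D(\lambda),\qquad D(\lambda)=W_2(\mu_0,\nu_\lambda).\tag{1}$$
Let $T_i$ be the optimal map from $\mu_0$ to $\mu_i$. Werenski et al. (2022) replace (1) by the quadratic program
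$$\min_{\lambda\in\Delta^p}\lambda^TA\lambda,\qquad A_{ij}=\int\langle T_i(x)-x,\,T_j(x)-x\rangle\,d\mu_0(x).\tag{2}$$
Their Theorem 1 shows that, under regularity assumptions which nondegenerate Gaussians satisfy, (2) solves (1) when $\mathrm{OPT}=0$. Their Theorem 2 shows that (2) solves (1) when the measures are *compatible*, meaning that optimal maps between them compose to optimal maps. We study how far these two theorems extend.

Our main setting is that of their covariance estimation problem: $\mu_i=\mathcal N(0,S_i)$ for $i=0,\dots,p$. Let $a>0$ and $b$ be the smallest and largest eigenvalues occurring in $S_0,\dots,S_p$. The *condition number* of the instance is $\kappa=b/a$.

**Main Contributions:**

1. Theorem 1 shows that minimizing the optimality gap $G_\lambda(\mu_0)-G_\lambda(\nu_\lambda)$ over $\lambda$ is a semidefinite program, and that it solves (1) within a factor $\kappa^{1/4}$.
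2. Theorem 2 shows that (2) solves (1) within a factor $2\kappa^{3/4}$, and gives instances on which it loses a factor of this order.
3. Theorem 3 shows that, under standard complexity assumptions, no polynomial-time algorithm improves on the order $\kappa^{1/4}$. Corollary 1 transfers the hardness to measures on $\mathbb R^2$.

Thus the quadratic program loses the cube of the best achievable factor.

### 1.1 Related Work

Bonneel et al. (2016) minimize a regularized version of (1) by local descent. Gunsilius et al. (2024) interpret (2) as a projection in the tangent space at $\mu_0$. Analogues of (2) have been developed for entropic barycenters (Mallery et al., 2025), linearized barycenters (Werenski et al., 2025) and sliced barycenters (Díaz Martín & Murphy, 2026). We know of no earlier hardness result for (1), and of no matching upper and lower bounds on the ratio of (2) without compatibility.

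Synthesis for discrete measures is NP-hard in high dimension (Altschuler & Boix-Adserà, 2022). That source of difficulty is absent here, since Gaussian synthesis is a semidefinite program (Altschuler et al., 2021, who credit P. Parrilo).

Our upper bounds use two kinds of inequality introduced for Gaussian barycenters by Chewi et al. (2020). The *variance inequality* with constant $\sqrt\kappa$ is known (Altschuler et al., 2021). The *Polyak–Łojasiewicz inequality* is used with constant $\kappa^{3/2}$ by Afham (2026). The sharp exponent in Theorem 2 requires a constant linear in $\kappa$, which we prove.

Problem (1) is an inverse optimization problem. In that literature, (2) corresponds to minimizing optimality residuals (Keshavarz et al., 2011), and the program of Theorem 1 to minimizing the *suboptimality loss* (Mohajerin Esfahani et al., 2018), from which we borrow the idea. Noisy inverse optimization is NP-hard in general (Aswani et al., 2018), but this does not decide the complexity of the special family (1).

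## 2. Convex Optimization Outside the Model

### 2.1 The Optimality Gap

Define
$$\Gamma(\lambda)=2\big(G_\lambda(\mu_0)-G_\lambda(\nu_\lambda)\big).$$
This quantity lies between the objectives of (2) and (1), for arbitrary measures.

**Proposition 1.** *The function $\Gamma$ is convex, and for every $\lambda\in\Delta^p$,*
$$\lambda^TA\lambda\le\Gamma(\lambda)\le D(\lambda)^2 .$$

Both inequalities come from standard couplings; see Supplementary Material Section B.1. For compatible measures the outer terms coincide (Werenski et al., 2022, proof of Theorem 2), so minimizing $\Gamma$ is also exact in that case.

### 2.2 Guarantees for Gaussians

For Gaussians the inequalities can be reversed, with constants independent of $d$ and $p$.

**Proposition 2.** *For Gaussian instances and every $\lambda\in\Delta^p$,*
$$D(\lambda)^2\le\sqrt\kappa\;\Gamma(\lambda),\qquad \Gamma(\lambda)\le4\kappa\;\lambda^TA\lambda .$$

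The proof is in Section B.2. Since optimal values may be irrational or zero, algorithms are allowed a small additive tolerance.

**Definition 1.** A *$\rho$-approximation algorithm* receives rational matrices $S_0,\dots,S_p$ of total bit length $N$ and a rational $\tau>0$. It returns $\lambda\in\Delta^p$ with $D(\lambda)\le\rho\cdot\mathrm{OPT}+\tau$. Polynomial time means polynomial in $N$ and the bit length of $\tau$.

Let $f_i=\operatorname{Tr}\big[(S_0^{1/2}S_iS_0^{1/2})^{1/2}\big]$. Consider the following program in $\lambda\in\Delta^p$ and symmetric matrices $E_i,F_i$:
$$\min\ \operatorname{Tr}S_0-2\sum_i\lambda_if_i+\sum_i\operatorname{Tr}(E_iS_i)\quad\text{s.t.}\quad\begin{pmatrix}E_i&\lambda_iI\\ \lambda_iI&F_i\end{pmatrix}\succeq0,\quad\sum_iF_i\preceq I.\tag{3}$$

**Theorem 1.** *For fixed $\lambda$, the value of (3) is $\Gamma(\lambda)$. Every minimizer $\hat\lambda$ of $\Gamma$ satisfies $D(\hat\lambda)\le\kappa^{1/4}\,\mathrm{OPT}$, and (3) yields a polynomial-time $\kappa^{1/4}$-approximation algorithm.*

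The proof is in Section B.3.

### 2.3 The Quadratic Program Without Compatibility

Werenski et al. justify (2) for Gaussians by noting that $(\lambda^TA\lambda)^{1/2}$ controls $D(\lambda)$. The next theorem determines the strength of that control.

**Theorem 2.** *For Gaussian instances, the following hold.*

1. *Every minimizer $\hat\lambda$ of (2) satisfies $D(\hat\lambda)\le2\kappa^{3/4}\,\mathrm{OPT}$.*
2. *For every integer $r\ge6$ there is an instance with $d=3r$, $p=2r+1$ and $r^2\le\kappa\le36r^2$ in which (2) has a unique minimizer $\hat\lambda$, and*
$$D(\hat\lambda)\ge\frac{\kappa^{3/4}}{2500}\,\mathrm{OPT}>0.$$
3. *Already for $d=2$ and $p=3$, there are instances with arbitrarily large $\kappa$ in which $D(\hat\lambda)\ge\frac19\sqrt\kappa\;\mathrm{OPT}>0$.*

The proof is in Section B.4. In part 2, the gradient of $G_{\hat\lambda}$ at $\mu_0$ is confined to one coordinate in which $\mu_0$ has tiny variance, so (2) barely registers it. The references couple that coordinate to $2r-1$ others, and at least $r-1$ of these move by a constant amount.

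## 3. Hardness of the Analysis Problem

Theorem 1 cannot be improved by more than a constant factor.

**Theorem 3.** *Let $\gamma\in(0,1)$ and let $\rho:[1,\infty)\to[1,\infty)$ be nondecreasing. The following hold even when $S_0=I$ and all $S_i$ are block diagonal with common $2\times2$ blocks.*

1. *If $\rho(\kappa)=O(\kappa^{1/4}/\log^\gamma\kappa)$ as $\kappa\to\infty$, there is no polynomial-time $\rho(\kappa)$-approximation algorithm unless $\mathrm P=\mathrm{NP}$.*
2. *If $\rho$ is computable and $\liminf_{\kappa\to\infty}\rho(\kappa)/\kappa^{1/4}=0$, there is no polynomial-time $\rho(\kappa)$-approximation algorithm unless $\mathrm{FPT}=\mathrm{W}[1]$. This remains true if the running time may be multiplied by any computable nondecreasing function of $\kappa$.*
3. *There is no polynomial-time $2^{N^{1-\gamma}}$-approximation algorithm unless $\mathrm P=\mathrm{NP}$.*

The proof is in Sections B.5 and B.6. In the hard instances the maps $T_i$ are rational matrices, so deciding whether $\mathrm{OPT}=0$ is a linear feasibility problem. Testing membership is therefore easy on instances where approximating the distance is hard.

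The idea is as follows. When $\nu_\lambda$ is close to $\mu_0$, its displacement from $\mu_0$ is approximately $K_\lambda^{-1}g_\lambda$, where $-g_\lambda$ and $K_\lambda$ are the gradient and Hessian of $G_\lambda$. The three objectives in Proposition 1 then behave like
$$|g_\lambda|^2,\qquad g_\lambda^TK_\lambda^{-1}g_\lambda,\qquad|K_\lambda^{-1}g_\lambda|^2 .$$
Both $g_\lambda$ and $K_\lambda$ are linear in $\lambda$, so one coordinate of $K_\lambda^{-1}g_\lambda$ can encode a quadratic equation in $\lambda$. We arrange for a violation of that equation to be amplified by a factor of order $\kappa^{1/4}$.

On the line all absolutely continuous measures are compatible, so (2) is exact. One more dimension suffices for hardness.

**Corollary 1.** *Let each $\mu_i$ be an equal-weight mixture of uniform distributions on disjoint filled ellipses in $\mathbb R^2$, specified by rational data of total length $N$. For every $\gamma\in(0,1)$, approximating (1) within a factor $2^{N^{1-\gamma}}$ is NP-hard.*

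The proof is in Section B.7.

## 4. Conclusion

For Gaussians, the exactness of the quadratic program on barycenters and compatible families gives way to a ratio of order $\kappa^{3/4}$ in general. Minimizing the optimality gap reduces this to $\kappa^{1/4}$, and no efficient method can do better by more than a constant factor unless $\mathrm{FPT}=\mathrm W[1]$.

**Future Work and Open Questions:** The reduction needs $\kappa$ to grow with the parameter of the source problem. It leaves open whether (1) has a polynomial-time approximation scheme under a fixed bound on $\kappa$. We have not determined the optimal constants. The measures in Corollary 1 have disconnected supports, and it would be interesting to obtain planar hardness for densities bounded below on a convex domain.

---

# Supplementary Material

## A. Precise Statements of Technical Results

We identify a centered Gaussian with its covariance. The optimal map from $\Sigma\succ0$ to $S\succ0$ is the matrix
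$$M(\Sigma,S)=\Sigma^{-1/2}(\Sigma^{1/2}S\Sigma^{1/2})^{1/2}\Sigma^{-1/2},$$
which is the unique positive definite solution of $M\Sigma M=S$. With $\|\cdot\|_*$ the nuclear norm,
$$W_2^2(\Sigma,S)=\operatorname{Tr}\Sigma+\operatorname{Tr}S-2\|S^{1/2}\Sigma^{1/2}\|_*,\qquad \|S^{1/2}\Sigma^{1/2}\|_*=\operatorname{Tr}\big(M(\Sigma,S)\Sigma\big).$$
We use four published results.

**F1** (Agueh & Carlier, 2011). For absolutely continuous references, $G_\lambda$ has a unique minimizer among probability measures with finite second moment. For Gaussian references it is $\mathcal N(0,S_\lambda)$, where $S_\lambda$ is the unique $\Sigma\succ0$ with $\sum_i\lambda_iM(\Sigma,S_i)=I$.

**F2** (Álvarez-Esteban et al., 2016, Theorem 4.2). The iteration $\Sigma\mapsto\bar M\Sigma\bar M$, with $\bar M=\sum_i\lambda_iM(\Sigma,S_i)$, converges to $S_\lambda$ from any positive definite starting point.

**F3.** Consider the problem EXACT COVER: given $\chi_1,\dots,\chi_n\in\{0,1\}^m$ and $k\le n$, decide whether $\chi_{v_1}+\dots+\chi_{v_k}=\mathbf 1$ for some $v_1,\dots,v_k$. It is NP-hard, since it contains Exact Cover by 3-Sets (Garey & Johnson, 1979). It is W[1]-hard with parameter $k$, since it contains Perfect Code (Downey & Fellows, 1995).

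**F4** (Grötschel et al., 1988). Suppose a convex body has a polynomial-time separation oracle and known inner and outer balls. Then a linear function can be minimized over it to accuracy $\tau$ in time polynomial in the size of these data and $\log(1/\tau)$.

Write $C_i=M(S_0,S_i)$, $U_i=M(S_\lambda,S_i)$ and $R=\sum_i\lambda_iC_i-I$. Then $\lambda^TA\lambda=\|RS_0^{1/2}\|_F^2$. By F1, barycenters of block diagonal matrices are computed block by block, and squared distances add over blocks.

Operator monotonicity of the square root gives
$$\sqrt a\,\Sigma^{-1/2}\preceq M(\Sigma,S_i)\preceq\sqrt b\,\Sigma^{-1/2}.\tag{4}$$
Averaging (4) at $\Sigma=S_\lambda$, and then applying it once more, yields the known bounds
$$aI\preceq S_\lambda\preceq bI,\qquad U_i\succeq\kappa^{-1/2}I.\tag{5}$$

**Lemma 1.** *Let $\Sigma,\Sigma'\succ0$ and $M_i=M(\Sigma,S_i)$. There are jointly distributed $Z\sim\mathcal N(0,\Sigma')$ and $X_1,\dots,X_p\sim\mathcal N(0,\Sigma)$ such that*
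$$2G_\lambda(\Sigma')-2G_\lambda(\Sigma)=\operatorname{Tr}\Big[\Big(I-\sum_i\lambda_iM_i\Big)(\Sigma'-\Sigma)\Big]+\sum_i\lambda_i\,\mathbb E\,(Z-X_i)^TM_i(Z-X_i).$$

*Proof.* Put $X_i=M_i^{-1}M(\Sigma',S_i)Z$. Then $M_iX_i\sim\mu_i$ is optimally coupled with both $Z$ and $X_i$. Hence
$$W_2^2(\Sigma',S_i)-W_2^2(\Sigma,S_i)=\operatorname{Tr}(\Sigma'-\Sigma)-2\,\mathbb E\,Z^TM_iX_i+2\operatorname{Tr}(M_i\Sigma).$$
The right side equals $\operatorname{Tr}[(I-M_i)(\Sigma'-\Sigma)]+\mathbb E(Z-X_i)^TM_i(Z-X_i)$. Average over $i$. ∎

For $z\in\mathbb R^2$ with $|z|<1$, define
$$C(z)=\begin{pmatrix}1+z_1&z_2\\z_2&1-z_1\end{pmatrix},\qquad z^\perp=(-z_2,z_1).$$
The eigenvalues of $C(z)$ are $1\pm|z|$. Angle brackets denote $\lambda$-averages over the references, as in $\langle z\rangle=\sum_i\lambda_iz^{(i)}$. If $S_0=I$ and $S_i=C(z^{(i)})^2$, then $\lambda^TA\lambda=2|\langle z\rangle|^2$.

**Lemma 2.** *Let $S_i=C(z^{(i)})^2$, and write*
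$$S_\lambda^{1/2}=\begin{pmatrix}s+x_1&x_2\\x_2&s-x_1\end{pmatrix},\qquad\delta^2=(s-1)^2+|x|^2=\tfrac12W_2^2(I,S_\lambda).$$
*If $\delta\le1/4$, then, with absolute implied constants,*
$$s=1+O(\delta^2),\qquad\big(I-\langle z^\perp(z^\perp)^T\rangle\big)x=\langle z\rangle+O(\delta^2).$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. The matrix $P$ with parameters $(s,x)$ acts as $\xi\mapsto s\xi+x\bar\xi$, so $C(z)P$ acts as
$$\xi\mapsto(s+z\bar x)\xi+(x+sz)\bar\xi.$$
For $P\succ0$ its determinant is positive, so its singular values are $|s+z\bar x|\pm|x+sz|$. Therefore
$$G_\lambda(P^2)=s^2+|x|^2-2\big\langle|s+\bar zx|\big\rangle+\text{const}.$$
At the minimizer, $s=\langle\operatorname{Re}\omega\rangle$ and $x=\langle z\omega\rangle$, where $\omega=(s+\bar zx)/|s+\bar zx|$. Since $|s-1+\bar zx|\le\sqrt2\,\delta$, we have $\omega=1+\mathrm i\operatorname{Im}(\bar zx)+O(\delta^2)$. Finally, $\mathrm iz=z^\perp$ and $\operatorname{Im}(\bar zx)=z^\perp\cdot x$. ∎

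## B. Proofs of Theoretical Results

### B.1 Proof of Proposition 1

We have $\Gamma(\lambda)=2\sup_\nu[G_\lambda(\mu_0)-G_\lambda(\nu)]$. This is a supremum of linear functions of $\lambda$, so it is convex.

Let $\bar T=\sum_i\lambda_iT_i$. With norms in $L^2(\mu_0)$,
$$2G_\lambda(\nu_\lambda)\le2G_\lambda(\bar T\#\mu_0)\le\sum_i\lambda_i\|T_i-\bar T\|^2=2G_\lambda(\mu_0)-\|\bar T-\mathrm{Id}\|^2 .$$
The last norm squared is $\lambda^TA\lambda$, which proves the first inequality.

For the second, couple $Z\sim\nu_\lambda$ optimally with $X\sim\mu_0$ and with each $Y_i\sim\mu_i$. Then $Z=\sum_i\lambda_iY_i$ almost surely, since otherwise the law of this sum would have a smaller value of $G_\lambda$. Hence
$$2G_\lambda(\mu_0)\le\sum_i\lambda_i\mathbb E|X-Y_i|^2=\mathbb E|X-Z|^2+\sum_i\lambda_i\mathbb E|Z-Y_i|^2=D(\lambda)^2+2G_\lambda(\nu_\lambda).\qquad∎$$

### B.2 Proof of Proposition 2

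Apply Lemma 1 with $\Sigma=S_\lambda$ and $\Sigma'=S_0$. The trace term vanishes by F1, and (5) gives $\Gamma(\lambda)\ge\kappa^{-1/2}D(\lambda)^2$.

Now apply Lemma 1 with $\Sigma=S_0$ and $\Sigma'=S_\lambda$. Let $X=X_J$, where $J$ is an independent index with law $\lambda$. Set
$$V=\mathbb E(Z-X)(Z-X)^T,\qquad Q=\operatorname{Tr}(S_0^{-1/2}V),\qquad g=\|RS_0^{1/2}\|_F .$$
By (4), $C_i\succeq\sqrt a\,S_0^{-1/2}$, so
$$\Gamma(\lambda)\le\operatorname{Tr}[R(S_\lambda-S_0)]-\sqrt a\,Q.$$
By Cauchy–Schwarz,
$$\operatorname{Tr}[R(S_\lambda-S_0)]=2\,\mathbb E(RX)^T(Z-X)+\operatorname{Tr}(RV)\le2g\sqrt{\operatorname{Tr}V}+g\|S_0^{-1/2}V\|_F.$$
We have $\operatorname{Tr}V\le\sqrt b\,Q$. Also $V\preceq2S_0+2S_\lambda\preceq4bI$, so
$$\|S_0^{-1/2}V\|_F^2=\operatorname{Tr}(S_0^{-1}V^2)\le4b\operatorname{Tr}(S_0^{-1}V)\le4ba^{-1/2}Q.$$
Since $b^{1/4}\le b^{1/2}a^{-1/4}$, these bounds give
$$\Gamma(\lambda)\le4b^{1/2}a^{-1/4}g\sqrt Q-\sqrt a\,Q\le4\kappa g^2.\qquad∎$$

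### B.3 Proof of Theorem 1

Since $\sum_i\lambda_iU_i=I$, we have $2G_\lambda(S_\lambda)=\sum_i\lambda_i\operatorname{Tr}S_i-\operatorname{Tr}S_\lambda$. Thus
$$\Gamma(\lambda)=\operatorname{Tr}S_0-2\sum_i\lambda_if_i+\operatorname{Tr}S_\lambda .$$
Take any feasible point of (3). Multiply its $i$th block matrix on the left by $S_\lambda^{1/2}(U_i,\,-I)$ and on the right by the transpose. Taking traces and using $U_iS_\lambda U_i=S_i$ gives
$$\operatorname{Tr}(E_iS_i)-2\lambda_i\operatorname{Tr}(U_iS_\lambda)+\operatorname{Tr}(F_iS_\lambda)\ge0 .$$
Summing over $i$ yields $\sum_i\operatorname{Tr}(E_iS_i)\ge\operatorname{Tr}S_\lambda$. Equality holds at the feasible point $E_i=\lambda_iU_i^{-1}$, $F_i=\lambda_iU_i$. This proves the first claim.

If $\Gamma(\hat\lambda)\le\min\Gamma+\tau^2/\sqrt\kappa$, then Propositions 1 and 2 give
$$D(\hat\lambda)^2\le\sqrt\kappa\,\Gamma(\hat\lambda)\le\sqrt\kappa\,\mathrm{OPT}^2+\tau^2.$$
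Taking $\tau=0$ proves the second claim.

For the running time, compute a rational $\kappa'\ge\kappa$ of polynomial bit length. By (5), adding the constraints $E_i\preceq4\kappa'I$ does not change the value of (3). The feasible set is then bounded. Within the hyperplane $\sum_i\lambda_i=1$, it contains a ball of inverse polynomial radius around $\lambda_i=1/p$, $E_i=3I$, $F_i=I/(2p)$. The numbers $f_i$ can be computed to any precision in time polynomial in $N$ and the number of digits. So F4 gives the required $\hat\lambda$. ∎

### B.4 Proof of Theorem 2

**Part 1.** For every $\lambda$, Propositions 1 and 2 give
$$D(\hat\lambda)^2\le4\kappa^{3/2}\hat\lambda^TA\hat\lambda\le4\kappa^{3/2}\lambda^TA\lambda\le4\kappa^{3/2}D(\lambda)^2.$$

**Part 2.** Label the coordinates of $\mathbb R^{3r}$ by $u_j,v_j,w_j$ for $j\in\mathbb Z_r$. Let $S_0$ be diagonal, with entry $r^{-2}$ at $u_0$ and $1$ elsewhere. We specify positive definite matrices $C_i$ and set $S_i=C_iS_0C_i$.

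Put $c=1-1/r$. For $l\in\mathbb Z_r$ and $\sigma=\pm1$, let $C_{l,\sigma}$ be the direct sum of

- $\begin{pmatrix}5&2\sigma\\2\sigma&1\end{pmatrix}$ on the plane $(u_0,v_l)$;
- $\begin{pmatrix}1&\sigma c\\\sigma c&1\end{pmatrix}$ on each plane $(u_j,v_{j+l})$ with $j\ne0$;
- the scalar $1+\mathbf 1_{\{j=l\}}-1/r$ on each $w_j$.

The last matrix $C_*$ is diagonal, with entry $9$ at $u_0$ and $1$ elsewhere.

The block of $S_{l,\sigma}$ on $(u_0,v_l)$ has diagonal $(4+25r^{-2},\,1+4r^{-2})$ and determinant $r^{-2}$, so its eigenvalues lie in $[r^{-2}/6,6]$. All other eigenvalues in the instance lie in $[r^{-2},4]$. Hence $r^2\le\kappa\le36r^2$. The last reference shows that $\mathrm{OPT}\le8/r$.

*The minimizer of (2).* We have $\lambda^TA\lambda=\sum_{e,f}R_{ef}^2(S_0)_{ff}$ and $R_{u_0u_0}=4+4\lambda_*$. Thus $\lambda^TA\lambda\ge16/r^2$, which also shows that $\mathrm{OPT}>0$. Equality holds exactly when $\lambda_*=0$ and all other entries of $R$ vanish. The $(u_0,v_l)$ entry then forces $\lambda_{l,+}=\lambda_{l,-}$, and the $(w_l,w_l)$ entry forces $\lambda_{l,+}+\lambda_{l,-}=1/r$. These weights do achieve equality. So $\hat\lambda$ is unique, and is uniform on the first $2r$ references.

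*Its barycenter.* For a positive definite $2\times2$ matrix $B$, the Cayley–Hamilton theorem gives $B^{1/2}=(B+\sqrt{\det B}\,I)/\operatorname{Tr}B^{1/2}$. Consequently,
$$M\big(\operatorname{diag}(\xi,\eta),S\big)\ \propto\ S+\sqrt{\det S}\,\operatorname{diag}\big(\sqrt{\eta/\xi},\sqrt{\xi/\eta}\big),\tag{6}$$
with a factor that does not depend on the sign of the off-diagonal entry of $S$.

Consider diagonal matrices with one value $\xi_0$ at $u_0$, one value $\xi$ at the other $u_j$, one value $\eta$ at all $v_j$, and $1$ at all $w_j$. By (6), the iteration in F2 for the weights $\hat\lambda$ preserves this form: averaging over $\sigma$ cancels the off-diagonal entries, and averaging over $l$ treats all $v_j$ equally. Therefore $S_{\hat\lambda}$ has this form.

For each $j$, the $(u_j,u_j)$ entry of $U_{l,\sigma}$ does not depend on $(l,\sigma)$, so by F1 it equals $1$. Let $t_0$ and $t_1$ be the $v$-diagonal entries of $U_{l,\sigma}$ in the first and second type of block. Then F1 and (6), with $\omega=\sqrt{\xi/\eta}$, give
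$$t_0+(r-1)t_1=r,$$
$$t_0=\frac{1+4r^{-2}+r^{-1}\sqrt{\xi_0/\eta}}{4+25r^{-2}+r^{-1}\sqrt{\eta/\xi_0}},\qquad t_1-1=\frac{(1-c^2)(\omega-\omega^{-1})}{1+c^2+(1-c^2)\omega^{-1}}.$$

Suppose that both $\sqrt\xi$ and $\sqrt\eta$ are within $1/17$ of $1$. By (5), $\xi_0\le6$, so $\sqrt{\xi_0/\eta}\le3$ and $t_0\le1/2$. The first equation then gives $t_1-1>1/(2r)$. On the other hand $\omega\le9/8$ and $1-c^2\le2/r$, so
$$t_1-1\le\frac2r\cdot\frac{17}{72}<\frac1{2r}.$$
This is a contradiction.

Hence at least $r-1$ standard deviations of $S_{\hat\lambda}$ differ from those of $S_0$ by more than $1/17$. Both matrices are diagonal, so $D(\hat\lambda)\ge\sqrt{r-1}/17$. It follows that
$$\frac{D(\hat\lambda)}{\mathrm{OPT}}\ge\frac{r\sqrt{r-1}}{136}\ge\frac{r^{3/2}}{150}\ge\frac{\kappa^{3/4}}{2500}.$$

**Part 3.** Fix $\theta\in(0,1)$. Take $S_0=I$ and $S_i=C(z^{(i)})^2$, where
$$z^{(1)}=(1-\theta^2,\epsilon),\qquad z^{(2)}=(-1+\theta^2,\epsilon),\qquad z^{(3)}=(0,2\epsilon).$$
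The unique minimizer of $2|\langle z\rangle|^2$ is $\hat\lambda=(\frac12,\frac12,0)$, and $0<\mathrm{OPT}\le2\sqrt2\,\epsilon$.

Let $\epsilon\to0$. Proposition 2 gives $\delta=O_\theta(\epsilon)$, and Lemma 2 then gives $(2\theta^2-\theta^4)x_2=\epsilon+O_\theta(\epsilon^2)$. Thus
$$D(\hat\lambda)/\mathrm{OPT}\ge(1-o(1))/(4\theta^2),$$
while $\sqrt\kappa\to(2-\theta^2)/\theta^2$. ∎

### B.5 The Reduction

Take an instance of EXACT COVER. By repeating vectors, we may assume that $n$ is a power of two. Let $H\in\{\pm1\}^{n\times n}$ be a Hadamard matrix, so that $H^TH=nI$. We will use Parseval's identity to test whether a probability vector is close to a point mass, a standard device in hardness of approximation.

Let $\theta$ be rational with $0<\theta\le\min\{\theta_0,\,1/(600k^3)\}$, where $\theta_0$ is a sufficiently small absolute constant. Set
$$\epsilon=\theta^{11}/n^2,\qquad c=1-\theta^2.$$

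The references are indexed by $i=(j_i,v_i,\sigma_i)\in[k]\times[n]\times\{\pm1\}$. For $\lambda\in\Delta^p$, define $y_j\in\mathbb R_+^n$ by
$$y_{jv}=k(\lambda_{j,v,+}+\lambda_{j,v,-}).$$
Let $S_0=I$. Each $S_i$ is a direct sum of blocks $C(z^{(i)})^2$ of three types.

- **Mass blocks.** For each $j\in[k]$, take $z^{(i)}=\frac12\big(\mathbf 1_{\{j_i=j\}}-\frac1k,\ 0\big)$.
- **Cover blocks.** For each $\ell\in[m]$, take $z^{(i)}=\frac12\big(\chi_{v_i}(\ell)-\frac1k,\ 0\big)$.
- **Test blocks.** For each $(j,h,\varsigma)\in[k]\times[n]\times\{\pm1\}$, put $t_i=H_{hv_i}\mathbf 1_{\{j_i=j\}}$ and take
$$z^{(i)}=\sigma_i\zeta^{(i)}+\varsigma\epsilon\,(t_i,\ \theta/k^2),\qquad\zeta^{(i)}=(c,\ \theta t_i).$$

Since $|\zeta^{(i)}|^2\le1-\theta^2+\theta^4$, every block has $|z^{(i)}|\le1-\theta^2/4$. Thus $\kappa\le64\theta^{-4}$.

**Proposition 3.**

1. *If an exact cover exists, then $\mathrm{OPT}\le24\,\epsilon\sqrt{kn}$.*
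2. *If $D(\lambda)\le\epsilon\sqrt n/(100\,\theta k^3)$, then the indices $v_j\in\arg\max_vy_{jv}$ form an exact cover.*

*Proof.* In each block, define $s,x,\delta$ as in Lemma 2. Then $D(\lambda)^2$ is the sum of $2\delta^2$ over all blocks.

*Mass and cover blocks.* These blocks are diagonal, so $s=1$ and $x=\langle z\rangle$. For the two types, respectively,
$$\delta=\frac1{2k}\Big|\sum_vy_{jv}-1\Big|,\qquad\delta=\frac1{2k}\Big|\sum_{j,v}y_{jv}\chi_v(\ell)-1\Big|.\tag{7}$$

*Test blocks.* Fix $(j,h)$, and note that $\langle t\rangle=(Hy_j)_h/k$. Define
$$K=I-\langle\zeta^\perp(\zeta^\perp)^T\rangle=\begin{pmatrix}1-\theta^2\langle t^2\rangle&c\theta\langle t\rangle\\c\theta\langle t\rangle&2\theta^2-\theta^4\end{pmatrix},\qquad q=K^{-1}\begin{pmatrix}\langle t\rangle\\\theta/k^2\end{pmatrix}.$$
Since $|t_i|\le1$, we have $\theta^2/4\le\det K\le2\theta^2$. Together with $0\prec K\preceq I$, this gives $\|K^{-1}\|\le4\theta^{-2}$. By Cramer's rule,
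$$q_1=\frac{(2\theta^2-\theta^4-c\theta^2k^{-2})\langle t\rangle}{\det K},\qquad q_2=\frac{\theta\big[k^{-2}-\langle t\rangle^2+\theta^2(\langle t\rangle^2-k^{-2}\langle t^2\rangle)\big]}{\det K}.$$
Here $|q_1|\le8$, and the term carrying the factor $\theta^2$ contributes at most $4\theta\le2$ to $|q_2|$. Therefore
$$|q|\le10\ \text{ if }(Hy_j)_h^2=1,\qquad\text{and always}\qquad|q|\ge\frac{|1-(Hy_j)_h^2|}{2\theta k^2}-2.\tag{8}$$

Suppose that the block $(j,h,\varsigma)$ satisfies $\delta\le\epsilon n\theta^{-4}$. Lemma 2 applies, and its matrix equals $K+O(\epsilon)$. After multiplication by $K^{-1}$, the total error is
$$O\big(\theta^{-2}(\delta^2+\epsilon\delta)\big)=O(\epsilon^2n^2\theta^{-10})=O(\theta\epsilon).$$
So, for $\theta_0$ small enough,
$$|s-1|\le\epsilon,\qquad\big|x-K^{-1}\langle\sigma\zeta\rangle-\varsigma\epsilon q\big|\le\epsilon.\tag{9}$$

*Proof of 1.* Given an exact cover, put weight $1/(2k)$ on each reference $(j,v_j,\pm1)$. The quantities in (7) vanish. In each test block, $\langle\sigma\zeta\rangle=0$, $(Hy_j)_h^2=1$ and $|\langle z\rangle|\le2\epsilon$. Proposition 2, applied to that block alone, gives
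$$\delta\le2(64\theta^{-4})^{3/4}\cdot2\epsilon\le\epsilon\theta^{-4}.$$
Thus (9) applies, and with (8) it gives $\delta\le12\epsilon$. Summing over the $2kn$ test blocks yields $D(\lambda)^2\le576\,kn\,\epsilon^2$.

*Proof of 2.* Every block has $\delta\le D(\lambda)\le\epsilon n\theta^{-4}$, so (9) holds in all test blocks. Also $\epsilon\sqrt n/\theta\le1/2$, so both absolute values in (7) are at most $1/(100k)$.

Fix $j$, and let $x_h^\pm$ be the vector $x$ in the block $(j,h,\pm1)$. Subtracting the two versions of (9) removes the term $K^{-1}\langle\sigma\zeta\rangle$ and gives $|q|\le1+(|x_h^+|+|x_h^-|)/(2\epsilon)$. By (8),
$$|1-(Hy_j)_h^2|\le2\theta k^2\Big(3+\frac{|x_h^+|+|x_h^-|}{2\epsilon}\Big).$$
Now average over $h$. We have $\frac1n\sum_h(Hy_j)_h^2=\|y_j\|_2^2$, and by Cauchy–Schwarz,
$$\frac1{2n}\sum_h(|x_h^+|+|x_h^-|)\le\frac{D(\lambda)}{2\sqrt n}.$$
Therefore
$$1-\|y_j\|_2^2\le6\theta k^2+\frac{\theta k^2D(\lambda)}{\epsilon\sqrt n}\le\frac1{50k}.$$
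Since $\|y_j\|_1\le1+1/(100k)$, the largest entry satisfies
$$y_{jv_j}\ge\frac{\|y_j\|_2^2}{\|y_j\|_1}\ge1-\frac3{100k}.$$
Hence $y_j$ is within $7/(100k)$, in $\ell_1$, of the standard basis vector indexed by $v_j$. Combining this with the cover blocks gives
$$\Big|\sum_j\chi_{v_j}(\ell)-1\Big|\le\frac7{100}+\frac1{100}<1\qquad\text{for every }\ell .$$
The left side is an integer, so it is zero. ∎

### B.6 Proof of Theorem 3

Take $\theta=2^{-L}$ for a positive integer $L$. The instance of Section B.5 can be built in polynomial time and has length $N\le(2knm)^{O(1)}L$.

Run an approximation algorithm with $\tau=\epsilon$, and suppose its ratio $\rho\ge1$ on this instance satisfies
$$\rho\le\frac{2^L}{2500\,k^{7/2}}.\tag{10}$$
Condition (10) implies $\theta\le1/(600k^3)$, and we always take $L$ large enough that $\theta\le\theta_0$. If an exact cover exists, Proposition 3(1) shows that the output satisfies
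$$D(\lambda)\le25\rho\,\epsilon\sqrt{kn}\le\frac{\epsilon\sqrt n}{100\,\theta k^3}.$$
Proposition 3(2) then produces an exact cover. Rounding the output and checking it therefore decides EXACT COVER. It remains to choose $L$ so that (10) holds, using $\kappa\le64\cdot16^L$.

For part 1, $\rho(64\cdot16^L)=O(2^L/L^\gamma)$. So (10) holds for some $L=O(k^{7/(2\gamma)})$, which is polynomial.

For part 2, monotonicity gives $\liminf_{L\to\infty}\rho(64\cdot16^L)/2^L=0$. A suitable $L$ can therefore be computed from $k$ alone. Then $\kappa$ is bounded by a computable function of $k$, and we obtain a fixed-parameter algorithm for EXACT COVER.

For part 3, take $L=(2knm)^{C}$ with $C=C(\gamma)$ a large integer. Then $N^{1-\gamma}\le L/2$, and (10) holds.

In each case, F3 completes the proof. ∎

### B.7 Proof of Corollary 1

We place the blocks of the reduction at separate locations in the plane. Index the blocks by $\beta\in[B]$, and let $C_{i\beta}\preceq2I$ be the blocks of $S_i^{1/2}$, with $C_{0\beta}=I$. Let $\xi$ be uniform on the unit disc, and put $o_\beta=(12\beta,0)$. Define $\mu_i'$ as the law of $o_\beta+C_{i\beta}\xi$, with $\beta$ uniform and independent of $\xi$.

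Fix $\lambda$. Let $P_\beta\preceq2I$ and $U_{i\beta}$ be the blocks of $S_\lambda^{1/2}$ and $U_i$, and let $\nu'$ be the law of $o_\beta+P_\beta\xi$. We claim that $\nu'$ is the barycenter of $\mu_1',\dots,\mu_p'$.

The map $o_\beta+x\mapsto o_\beta+U_{i\beta}x$ sends $\nu'$ to $\mu_i'$, because $U_{i\beta}P_\beta$ equals $C_{i\beta}$ times an orthogonal matrix. Define
$$\phi_i(o_\beta+x)=x^T(I-U_{i\beta})x\quad(|x|\le4),\qquad\psi_i(o_\beta+y)=y^T(I-U_{i\beta}^{-1})y\quad(|y|\le2),$$
and set $\phi_i=0$ outside the discs of radius $4$. For every $X\in\mathbb R^2$ and every $Y$ in a disc of radius $2$,
$$\phi_i(X)+\psi_i(Y)\le|X-Y|^2.$$
There are three cases.

- If $X$ and $Y$ lie in discs with the same center, this is $2x^Ty\le x^TU_{i\beta}x+y^TU_{i\beta}^{-1}y$, with equality at $y=U_{i\beta}x$.
- If their discs have different centers, the left side is at most $20$ and the right side is at least $36$.
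- If $X$ lies in no disc of radius $4$, the left side is at most $4$ and the right side is at least $4$.

Since $\sum_i\lambda_i\phi_i=0$, every probability measure $\nu$ satisfies
$$\sum_i\lambda_iW_2^2(\nu,\mu_i')\ge\sum_i\lambda_i\int\psi_i\,d\mu_i',$$
with equality at $\nu'$. This proves the claim.

The same pair of potentials, with $P_\beta$ in place of $U_{i\beta}$, shows that $o_\beta+x\mapsto o_\beta+P_\beta x$ is optimal from $\mu_0'$ to $\nu'$. Since $\xi$ has covariance $I/4$,
$$W_2^2(\mu_0',\nu')=\frac1{4B}\sum_\beta\|P_\beta-I\|_F^2=\frac{D(\lambda)^2}{4B}.$$
The planar objective is thus a fixed multiple of the Gaussian one. The proof of Theorem 3(3) applies with tolerance $\tau=\epsilon/(2B)$. ∎
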